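\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\epsilon}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Limits on Pooling Private Databases via Query Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The median mechanism and its successors allow a curator with $n$ records to answer exponentially many predicate queries privately. We ask how much better $P$ curators, with $n$ records each, can do on their combined data. They may interact arbitrarily, but their transcript must be differentially private in the information-theoretic sense. Consider a large number $k\le e^n$ of queries over a domain $X$, and let $\eps\le 1$. Under pure $\eps$-differential privacy, we show that the optimal error for worst-case queries and data is
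$\Theta(\min\{1,\sqrt{\log k\log|X|/(\eps n)}\})$, \emph{independently of $P$}, whenever $Pn^3\ln|X|\le\min\{k,|X|\}^{1-\gamma}$ for a constant $\gamma>0$. In this range no protocol improves on averaging the answers of isolated curators by more than a constant factor. Under $(\eps,\delta)$-differential privacy, with $1/|X|\le\delta\le(Pn)^{-16}$ and $k\ge(Pn\ln|X|)^2$, no protocol improves on the single-curator bound of private multiplicative weights by more than a factor $(\log Pn)^{1/4+o(1)}$.

We also treat natural queries, with all records sampled from a single distribution and $\delta\le1/(1000Pn)$. For parities on $d\le n$ attributes, even $2^{\Omega(d/\log n)}$ curators cannot beat the sampling error of one of their databases by more than a factor $O(\sqrt{\log n})$. We prove a related bound for conjunctions of large constant width and polynomially many curators.
\end{abstract}

\section{Introduction}

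Sensitive data is seldom kept in one place. Medical records, for instance, are spread over many hospitals, each responsible for the privacy of its own patients. An analyst would like statistics about all of the patients, and expects a study of many hospitals to be more accurate than a study of one. This paper asks whether differential privacy allows that expectation to be met when the analyst has many questions.

To be concrete, fix a finite domain $X$ and $k$ predicates on it. The corresponding \emph{predicate queries} ask for the fraction of records that satisfy each predicate. A curator with $n$ records can answer them with $\eps$-differential privacy by adding Laplace noise of magnitude $k/(\eps n)$ to each answer~\cite{DMNS06}.\footnote{We write $\eps,\delta$ for the privacy parameters and $\alpha$ for the error, as is now customary. These letters have different roles in~\cite{RR10}.} This is of no use once $k$ exceeds $\eps n$. Blum, Ligett, and Roth~\cite{BLR08} showed that correlated noise brings the dependence on $k$ down to a logarithm. Roth and Roughgarden~\cite{RR10} obtained a polylogarithmic dependence for queries that arrive online. Their \emph{median mechanism} privately identifies the few queries whose answers cannot be predicted from earlier ones, and spends almost all of its privacy budget on these.

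The single-curator problem is now well understood. With $(\eps,\delta)$-differential privacy, the private multiplicative weights mechanism of Hardt and Rothblum~\cite{HR10} (see also~\cite{GRU12,Vad17}) has error $O(\alpha_{\rm apx})$ on all queries, except with probability inverse polynomial in $k$. With pure privacy, Fitzsimons~\cite{Fit26} recently obtained expected maximum error $O(\alpha_{\rm pure})$. Here
\begin{equation}\label{eq:rates}
\alpha_{\rm pure}=\min\left\{1,\left(\frac{\ln k\,\ln|X|}{\eps n}\right)^{1/2}\right\},\qquad
\alpha_{\rm apx}=\min\left\{1,\left(\frac{\ln k\,\sqrt{\ln|X|\ln(1/\delta)}}{\eps n}\right)^{1/2}\right\}.
\end{equation}
Both rates are essentially optimal when $k$ and $|X|$ are large compared to $n$~\cite{Har11,BUV14,LT25}.

What happens when there are $P$ curators with $n$ records each? If they all trust one party, then $n$ becomes $Pn$ in~\eqref{eq:rates}. Secure computation can stand in for that party, at the price of a computational assumption or a limit on collusion~\cite{DKMMN06}. We study curators who accept neither, so that everything a curator says must be differentially private.

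The obvious protocol has each curator answer on its own and then averages the answers. With Laplace noise, averaging divides the error by $\sqrt P$. For a single count this gain is the best possible~\cite{BNO08,CSS12}, and a similar gain is available in convex optimization~\cite{LR23}. With the mechanisms behind~\eqref{eq:rates}, on the other hand, nothing guarantees that averaging helps at all, because their errors need not have mean zero.

Is there a better protocol? One might hope for a mechanism whose error is mostly variance. One might also hope that the curators could run a single median mechanism together. They can certainly answer its few hard queries by averaging Laplace noise, so it would be enough for them to discover which queries are hard.

The closest negative results concern the local model, in which $n=1$. There, Kasiviswanathan et al.~\cite{KLNRS08} showed that finding a planted parity takes exponentially many participants. Ullman~\cite{Ull18} proved tight bounds for selecting a large query, and Duchi and Rogers~\cite{DR19} gave methods for handling arbitrary interaction. Related bounds hold for shuffled and pan-private protocols~\cite{CU21} and for algorithms that see noisy aggregates~\cite{AFNNTZ26}. Group privacy transfers the local arguments to curators with $n$ records, but yields only an error of order $\log\min\{k,|X|\}/(\eps n)$. This is quadratically smaller than~\eqref{eq:rates} as a function of $n$. The difficulty is that a curator with many records really can find a large query among exponentially many, which is the very task that local arguments rule out. The two-party lower bounds of McGregor et al.~\cite{MMPRTV10} allow large databases, but concern functions such as inner products that are not sums over the curators.

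\subsection{Our Results}

We prove that, over a very wide range of $P$, the obvious protocol is essentially optimal in the worst case. The lower bounds allow unlimited interaction and computation. They hold for queries that are known in advance, even if each answer is only required to be accurate with probability $2/3$. In the first two results we assume that $\eps\le1$, that $k$ is sufficiently large, and that $n\ge\ln k$.

For pure privacy, suppose that $Pn^3\ln|X|\le\min\{k,|X|\}^{1-\gamma}$ for a constant $\gamma>0$. Then some set of $k$ queries forces error $\Omega(\alpha_{\rm pure})$ (Theorem~\ref{thm:pure}). \emph{In this range, the optimal error for $P$ curators is within a constant factor of the optimal error for one.} For example, take $|X|=k=2^d$, $n=d^{10}$, and $\eps=1$. The optimal error is then $\Theta(d^{-4})$ for every $P$ from $1$ to $2^{0.99d}$, while a trusted party would achieve $O(d^{-4}/\sqrt P)$.

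The exponent $1-\gamma$ cannot be replaced by any constant above $1$. Randomized response to one random query per curator (if $k\le|X|$), or a noisy histogram (if $|X|\le k$), has error $O(\sqrt{\min\{k,|X|\}\ln k/(\eps^2P)})$.

For approximate privacy, suppose that $1/|X|\le\delta\le(Pn)^{-16}$ and $k\ge(Pn\ln|X|)^2$. Then some set of $k$ queries forces error $\Omega(\alpha_{\rm apx}/(\ln(Pn)\ln\ln(Pn))^{1/4})$ (Theorem~\ref{thm:apx}). \emph{Up to this logarithmic factor, the single-curator dependence on each of $n$, $k$, $|X|$, $\eps$, and $\delta$ survives pooling.} Both theorems also say something about a single curator: the error in~\eqref{eq:rates} is bias, and removing it requires a very large variance (Corollary~\ref{cor:bias}).

These results use specially constructed queries and databases. We also prove a general bound for records drawn independently from one distribution, in terms of the average correlation that governs statistical query lower bounds (Theorem~\ref{thm:iid}). For $\eps\le1$ and $\delta\le1/(1000Pn)$ it has two consequences. Estimating the parities of $d\le n$ attributes requires error $\Omega(\sqrt{d/(n\log n)})$, even with $2^{\Omega(d/\log n)}$ curators. Estimating conjunctions of a sufficiently large constant width requires error more than $n^{-1/2-\gamma}$, when $n\ge d$ and $P$ are polynomial in $d$.

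\subsection{The Main Ideas}

We plant a bias in one secret query and show that the curators cannot detect it. By a known inequality for Hellinger distance~\cite{Jay09,BGMNW16}, it suffices to show that the output of a single private curator changes by much less than $1/P$, on average over the secret. There are three steps.

First, we construct a \emph{block} of $g$ correlated records in which a query can be given constant bias almost invisibly. For pure privacy, the block consists of about $\log|X|/\eps$ copies of a random point. For approximate privacy it consists of noisy copies of a point on a torus, and we analyze it by the fingerprinting method~\cite{BUV14,DSSUV15}. The usual conclusion of that method, that a private mechanism must often be inaccurate, is too weak here, since a rare success can be amplified by $P$ curators. We combine it with an isoperimetric inequality to control rare outputs as well.

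Second, we fill a database with $N\approx n/g$ labeled blocks, as in the composition technique of~\cite{BUV14}. Each block receives an independent secret and a bias $t$. A hybrid argument shows that the result is still invisible. However, there is now one query for every sequence of $N$ secrets, and this is far too many.

Third, and this is the main step, we keep only $k$ of these queries, chosen at random. The protocol is designed after the $k$ queries are known, and could try to exploit them. We show that if $t^2N$ is a small multiple of $\ln k$, then \emph{no} mechanism, private or not, does much better on the chosen queries than on the whole family. The proof uses the principle on which the median mechanism rests, that a large object can be replaced by a small random sample of it. We apply it to the posterior distribution of the entire database given an output. Solving for $t$ gives $t\approx\sqrt{g\ln k/n}$, which is the single-curator rate.

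For parities and conjunctions we are not free to choose the queries, and we argue differently. When the bias is below the sampling error of one database, the likelihood ratio is close to a sum of terms that each involve few records. Privacy ensures that, after deleting a little probability mass, the posterior distribution of every small set of records is well spread. Such a distribution is correlated with few queries.

\section{Preliminaries}\label{sec:prelim}

A database is an element of $X^n$, and two databases are \emph{neighbors} if they differ in one record. For a predicate $f:X\to\{0,1\}$, we write $f(D)$ for its average over a database $D$, and $f(\mu)$ for its mean under a distribution $\mu$. A mechanism $M$ is \emph{$(\eps,\delta)$-differentially private} if
\[
\Pr[M(D)\in S]\le e^\eps\Pr[M(D')\in S]+\delta
\]
for all neighbors $D,D'$ and all sets $S$. \emph{Pure} privacy is the case $\delta=0$. If $D$ and $D'$ differ in $r$ records, the same inequality holds with parameters $(r\eps,re^{r\eps}\delta)$; this is \emph{group privacy}. We write $M\nu$ for the distribution of the output when the input is drawn from $\nu$. Outputs and transcripts range over countable sets, and $0<\eps\le1$ throughout.

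\begin{definition}
In a \emph{protocol}, curator $i\in[P]$ holds a database $D_i\in X^n$ and independent private coins. The transcript so far determines who speaks next. Each message is a function of that transcript and of the speaker's database and coins. The answers are a function of the final transcript. The protocol is \emph{$(\eps,\delta)$-private} if the map from the $Pn$ records to the transcript is $(\eps,\delta)$-differentially private.\footnote{This includes protocols with private channels in which each curator is protected against the coalition of all other parties, since that coalition sees every message.}
\end{definition}

\begin{definition}
A protocol is \emph{$\alpha$-useful} for a set of queries if, for every input and every query $f$ in the set, its answer is within $\alpha$ of $\frac1P\sum_if(D_i)$ with probability at least $2/3$.
\end{definition}

We measure distances between distributions by $H(\mu,\nu)=\sum_o(\sqrt{\mu(o)}-\sqrt{\nu(o)})^2$. The function $H$ is convex, $\sqrt H$ is a metric, and $\TV^2\le H\le2\TV$, where $\TV$ is total variation distance. We put $\rho(z)=\min\{z,z^2\}$ for $z\ge0$. Considering $x\le2$ and $x\ge2$ separately shows that
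\begin{equation}\label{eq:rho}
\tfrac16\,\rho(|x-1|)\le(\sqrt x-1)^2\le\rho(|x-1|)\qquad(x\ge0).
\end{equation}

Interaction enters our proofs only through the next lemma. It is due to Jayram~\cite{Jay09}, and was put in this form by Braverman et al.~\cite{BGMNW16}. We include the short proof.

\begin{lemma}\label{lem:sum}
Fix a protocol and distributions $\nu_0,\nu_1$ on $X^n$. For $I\subseteq[P]$, let $\Pi^I$ be the distribution of the transcript when the databases are independent, drawn from $\nu_1$ for curators in $I$ and from $\nu_0$ for the rest. Then
$H(\Pi^\emptyset,\Pi^{[P]})\le4\sum_{i}H(\Pi^\emptyset,\Pi^{\{i\}})$.
\end{lemma}

\begin{proof}
The probability of a transcript is a product with one factor for each curator. Hence $\Pi^I(o)\Pi^{I'}(o)=\Pi^\emptyset(o)\Pi^{I\cup I'}(o)$ for disjoint $I,I'$, and so $H(\Pi^I,\Pi^{I'})=H(\Pi^\emptyset,\Pi^{I\cup I'})$. Let $I_1,\dots,I_r$ be disjoint, with $r$ even. Since $H$ is a squared Euclidean distance,
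\[
\sum_{i<j}H(\Pi^{I_i},\Pi^{I_j})\le r\sum_iH(\Pi^\emptyset,\Pi^{I_i}).
\]
A random perfect matching contains each pair with probability $1/(r-1)$. We can therefore merge the sets in pairs while multiplying $\sum_iH(\Pi^\emptyset,\Pi^{I_i})$ by at most $r/(r-1)$. Start from the singletons, padded with empty sets to a power of two, and repeat. The total factor is at most $\prod_{j\ge1}2^j/(2^j-1)<4$.
\end{proof}

Let $M_i$ be the mechanism that gives its input to curator $i$, draws the other databases from $\nu_0$, and outputs the transcript. Then $\Pi^\emptyset=M_i\nu_0$ and $\Pi^{\{i\}}=M_i\nu_1$. The mechanism $M_i$ does not depend on $\nu_1$, and it inherits the privacy of the protocol.

\section{The Hard Instances: Basic Construction}\label{sec:construction}

Our instances are assembled from small pieces in which a bias can be hidden.

\begin{definition}\label{def:block}
Fix $\eps$ and $\delta$. A \emph{block} of size $g$ and leakage $\eta$ over a finite set $Y$ consists of a distribution $\mu$ on $Y^g$ and, for each $a$ in a finite set $A$, a distribution $\mu_a$ on $Y^g$ and a predicate $f_a$ on $Y$, such that:
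\begin{enumerate}
\item[(B1)] $\mu_a\le2\mu$ pointwise, for every $a$;
\item[(B2)] $\E_{\mu_a}f_a(y_j)-\E_\mu f_a(y_j)\ge1/8$, for every $a$ and every position $j\le g$;
\item[(B3)] every $(\eps,\delta)$-differentially private mechanism $M$ on $Y^g$ satisfies $\E_aH(M\mu,M\mu_a)\le\eta$, where $a$ is uniform in $A$.
\end{enumerate}
\end{definition}

Discarding some of the positions gives a smaller block with the same leakage. Our first block is the planted parity familiar from the local model~\cite{KLNRS08}.

\begin{lemma}\label{lem:parity}
For all positive integers $d$ and $g$, there is a block of size $g$ over $\{0,1\}^d$ with leakage
$4e^{\eps g}/(2^d-1)+2ge^{\eps g}\delta$.
\end{lemma}

\begin{proof}
Let $\mu$ produce $g$ copies of a uniform point $y$. For $a\in\{0,1\}^d\setminus\{0\}$, let $f_a(y)=\ip ay\bmod2$, and let $\mu_a$ be $\mu$ conditioned on $f_a(y)=1$. Properties (B1) and (B2) are clear.

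Let $F_o(y)$ be the probability that $M$ outputs $o$ on $g$ copies of $y$, and let $p_o=\E_yF_o(y)$. We ignore outputs with $p_o=0$. Put $G_o=\min\{F_o,e^{\eps g}p_o\}$ and $R_o=F_o-G_o$. Group privacy, averaged over the second database, gives $\sum_oR_o(y)\le ge^{\eps g}\delta$ for every $y$.

In terms of Fourier coefficients, $M\mu_a(o)=p_o-\widehat F_o(a)$. By~\eqref{eq:rho} and the inequality $\rho(x+x')\le4x^2+2x'$,
\[
H(M\mu,M\mu_a)\le\sum_op_o\,\rho\bigl(|\widehat F_o(a)|/p_o\bigr)\le\sum_o\bigl(4\widehat G_o(a)^2/p_o+2\,\E_yR_o(y)\bigr).
\]
Parseval's identity gives $\sum_a\widehat G_o(a)^2\le\E_yG_o(y)^2\le e^{\eps g}p_o^2$. Averaging over $a$ proves (B3).
\end{proof}

Now fix a constant $\gamma\in(0,1)$, a block of size $g_0$ over $Y$, and a domain with $|X|\ge n|Y|+1$. We regard $[n]\times Y$ and a dummy record $\bot$ as lying in $X$. Assume that $n\ge\ln k\ge1$, and set
\begin{equation}\label{eq:params}
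g=\min\left\{g_0,\left\lfloor\frac n{\ln k}\right\rfloor\right\},\qquad
N=\left\lfloor\frac ng\right\rfloor,\qquad
t=\frac\gamma{10}\sqrt{\frac{\ln k}N}.
\end{equation}
We shrink the block to size $g$. Note that $Ng\ge n/2$ and $N\ge\frac12\ln k$, and that
\begin{equation}\label{eq:t}
\frac\gamma{15}\min\left\{1,\sqrt{\frac{g_0\ln k}n}\right\}\le t\le1.
\end{equation}
The construction appears in Figure~\ref{fig:instance}.

\begin{figure}[t]
\hrule\medskip
\begin{enumerate}
\item Given $N$ elements of $Y^g$, form a database by labeling each record $y$ of the $u$th element as $(u,y)$, and adding $n-Ng$ copies of $\bot$.
\item The \emph{null distribution} $\nu_0$ draws the $N$ elements independently from $\mu$.
\item For a \emph{secret} $s\in A^N$, the \emph{planted distribution} $\nu_s$ draws them independently, the $u$th from $(1-t)\mu+t\mu_{s_u}$.
\item The query of the secret $s$ is given by $f_s(u,y)=f_{s_u}(y)$ for $u\le N$, and is zero elsewhere.
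\item The query set is $f_{s^1},\dots,f_{s^k}$, for secrets $s^1,\dots,s^k$ supplied by Lemma~\ref{lem:sparse}.
\end{enumerate}
\caption{The hard instance.}\label{fig:instance}
\medskip\hrule
\end{figure}

The value of $t$ has a simple explanation. Under $\nu_0$, the largest fluctuation among $k$ random queries on one curator's database is typically of order $\sqrt{\ln k/N}$. The planted bias is a small constant times this, so at each curator the planted query is surrounded by many others that look at least as suspicious. In the combined data these fluctuations average out and the planted bias remains.

\section{Analysis of the Construction}\label{sec:analysis}

The goal of this section is the following tight bound for pure privacy.

\begin{theorem}\label{thm:pure}
For every $\gamma\in(0,1)$ there is a $c>0$ such that the following holds for all sufficiently large $k$. If $\eps\le1$, $n\ge\ln k$, and
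\[
Pn^3\ln|X|\le\min\{k,|X|\}^{1-\gamma},
\]
then there are $k$ predicate queries on $X$ for which no $(\eps,0)$-private protocol is $c\,\alpha_{\rm pure}$-useful.
\end{theorem}

For the matching upper bound, let each curator run the mechanism of~\cite{Fit26}, and average the answers. The expected maximum error is $O(\alpha_{\rm pure})$, so by Markov's inequality all $k$ answers have error $O(\alpha_{\rm pure})$ with probability $2/3$.

We derive Theorem~\ref{thm:pure} from a statement about arbitrary blocks, which we use again in Section~\ref{sec:apx}.

\begin{theorem}\label{thm:general}
There is an absolute constant $c_0>0$ such that the following holds for every $\gamma\in(0,1)$ and all $k$ sufficiently large in terms of $\gamma$. Suppose there is a block of size $g_0$ and leakage $\eta$ over $Y$, and that
\[
n\ge\ln k,\qquad|X|\ge n|Y|+1,\qquad Pn^2\eta\le c_0,\qquad Pn\ln|X|\le k^{1-\gamma}.
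\]
Then there are $k$ predicate queries on $X$ for which no $(\eps,\delta)$-private protocol is $\alpha$-useful with
$\alpha=\frac\gamma{1000}\min\{1,\sqrt{g_0\ln k/n}\}$.
\end{theorem}

For a given protocol, let $\Pi_0$ and $\Pi_s$ be the distributions of the transcript when all curators draw their databases independently from $\nu_0$ and from $\nu_s$, respectively. We show that a useful protocol separates these distributions (Lemma~\ref{lem:utility}), that a private curator cannot detect a uniformly random secret (Lemma~\ref{lem:hybrid}), and that this remains true when the secret is known to be one of $k$ well-chosen candidates (Lemma~\ref{lem:sparse}).

\subsection{Consequences of Utility}

\begin{lemma}\label{lem:utility}
If $k$ is sufficiently large in terms of $\gamma$ and a protocol is $(t/64)$-useful for $f_s$, then $H(\Pi_0,\Pi_s)\ge1/10$.
\end{lemma}

\begin{proof}
By (B2), the means of $\frac1P\sum_if_s(D_i)$ under the two input distributions differ by at least $(Ng/n)(t/8)\ge t/16$. In both cases this quantity is a sum of $PN$ independent terms in $[0,1/(PN)]$, so its variance is at most $1/(4N)$. By Chebyshev's inequality, it deviates from its mean by $t/64$ or more with probability at most $1024/(t^2N)$. This is below $0.01$ for large $k$.

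Comparing the protocol's answer with the midpoint of the two means therefore identifies the input distribution with probability at least $0.99\cdot\frac23=0.66$ in both cases. Hence $\TV(\Pi_0,\Pi_s)\ge0.32$, and $H\ge\TV^2>1/10$.
\end{proof}

\subsection{Consequences of Privacy}

\begin{lemma}\label{lem:hybrid}
Every $(\eps,\delta)$-differentially private mechanism $M$ on $X^n$ satisfies $\E_sH(M\nu_0,M\nu_s)\le N^2\eta$, where $s$ is uniform in $A^N$.
\end{lemma}

\begin{proof}
Let $\nu_s^u$ draw the first $u$ elements as in $\nu_s$ and the others from $\mu$. The triangle and Cauchy--Schwarz inequalities give
\[
H(M\nu_0,M\nu_s)\le N\sum_{u=1}^NH(M\nu_s^{u-1},M\nu_s^u).
\]
Fix $u$ and $s_1,\dots,s_{u-1}$. Let $M'$ take the $u$th element as its input, draw the others as in $\nu_s^{u-1}$, and run $M$. This is an $(\eps,\delta)$-differentially private mechanism on $Y^g$, and it does not depend on $s_u$. By convexity the $u$th term is at most $H(M'\mu,M'\mu_{s_u})$, whose expectation is at most $\eta$ by (B3).
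\end{proof}

\subsection{Sparsifying the Queries}

The next lemma makes no privacy assumption. What matters is the order of the quantifiers: the $k$ alternatives are fixed first, and the mechanism may depend on them. The counting step in the proof is a margin bound of the kind introduced by Schapire et al.~\cite{SFBL98}, applied at every scale; compare also~\cite{SST10}.

\begin{lemma}[Sparsification]\label{lem:sparse}
Let $\nu_0$ be a distribution with finite support $\Omega$, where $|\Omega|\ge2$. Let $(\nu_s)$ be a finite family of distributions on $\Omega$, with likelihood ratios $L_s=\nu_s/\nu_0$. Suppose that $k\ge2$, that $1\le B\le k$, and that $\nu_s(L_s>B)\le\zeta$ for every $s$. Then there are indices $s^1,\dots,s^k$ such that every mechanism $M$ on $\Omega$ satisfies
\[
\frac1k\sum_{j=1}^kH(M\nu_0,M\nu_{s^j})\le C\left(\E_sH(M\nu_0,M\nu_s)+\zeta+\frac{B^2\ln|\Omega|\ln^2k}k\right).
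\]
Here $s$ is uniform and $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $\bar L_s=\min\{L_s,B\}$. For a distribution $\pi$ on $\Omega$, define $z_s(\pi)=|\E_\pi\bar L_s-1|$, which lies in $[0,B]$. We first find indices such that, for every $\pi$,
\begin{equation}\label{eq:uniform}
\frac1k\sum_j\rho(z_{s^j}(\pi))\le64\,\E_s\rho(z_s(\pi))+O\left(\frac{B^2\ln|\Omega|\ln^2k}k\right).
\end{equation}
We then apply this to the posterior distributions of $M$.

\emph{Choosing the indices.} Let $\tau$ range over the integer powers of two in $[1/k,B]$, and put $m_\tau=\lceil8B^2\ln(2k)/\tau^2\rceil$. Draw $s^1,\dots,s^k$ independently and uniformly. A binomial variable $Z$ satisfies $\E e^Z\le e^{2\E Z}$, and so $\Pr[Z>2\E Z+x]\le e^{-x}$. Thus, for a fixed $\pi'$, the inequality
\begin{equation}\label{eq:small}
\#\{j:z_{s^j}(\pi')\ge3\tau/4\}\le2k\Pr_s[z_s(\pi')\ge3\tau/4]+2m_\tau\ln|\Omega|
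\end{equation}
fails with probability at most $|\Omega|^{-2m_\tau}$. There are at most $|\Omega|^{m_\tau}$ empirical distributions of $m_\tau$ points. The $m_\tau$ are distinct positive integers, so $\sum_\tau|\Omega|^{-m_\tau}<1$. We can therefore fix indices for which~\eqref{eq:small} holds for every $\tau$ and every empirical distribution $\pi'$ of $m_\tau$ points.

\emph{Passing to all distributions.} Given $\pi$ and $\tau$, let $\pi'$ be the empirical distribution of $m_\tau$ independent samples from $\pi$. For each $s$, Hoeffding's inequality shows that $|z_s(\pi')-z_s(\pi)|>\tau/4$ with probability at most $1/k$. Taking the expectation of~\eqref{eq:small} over $\pi'$ gives
\begin{equation}\label{eq:all}
\#\{j:z_{s^j}(\pi)\ge\tau\}\le2k\Pr_s[z_s(\pi)\ge\tau/2]+3+2m_\tau\ln|\Omega|.
\end{equation}
Since $2\rho(z)\le\rho(2z)\le4\rho(z)$, every $z\in[0,B]$ satisfies
\[
\rho(z)\le\frac4{k^2}+4\sum_{\tau\le z}\rho(\tau)\qquad\text{and}\qquad\sum_{\tau\le2z}\rho(\tau)\le8\rho(z).
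\]
Multiply~\eqref{eq:all} by $4\rho(\tau)/k$ and sum over $\tau$. There are $O(\ln k)$ values of $\tau$, and $\rho(\tau)m_\tau=O(B^2\ln k)$ for each. This proves~\eqref{eq:uniform}.

\emph{Applying the bound to a mechanism.} Let $o$ be drawn from $M\nu_0$, and let $\pi_o$ be the posterior distribution of the input given $o$. Then $M\nu_s(o)/M\nu_0(o)=\E_{\pi_o}L_s$, so
\[
H_s:=H(M\nu_0,M\nu_s)=\E_o\Bigl(\sqrt{\E_{\pi_o}L_s}-1\Bigr)^2.
\]
Truncation has little effect, because
\[
\E_o\Bigl(\sqrt{\E_{\pi_o}L_s}-\sqrt{\E_{\pi_o}\bar L_s}\Bigr)^2\le\E_{\nu_0}(L_s-\bar L_s)\le\zeta.
\]
Together with~\eqref{eq:rho}, this yields
\[
H_s\le2\,\E_o\rho(z_s(\pi_o))+2\zeta\qquad\text{and}\qquad\E_o\rho(z_s(\pi_o))\le12(H_s+\zeta).
\]
Apply~\eqref{eq:uniform} to $\pi_o$ and average over $o$ to obtain the lemma.
\end{proof}

\subsection{Completing the Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
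We first bound the likelihood ratios of the construction. By (B1), the function $\varphi_a=\mu_a/\mu-1$ takes values in $[-1,1]$ on the support of $\mu$. Writing $b_u\in Y^g$ for the $u$th element of a database,
\[
L_s=\prod_u(1+t\varphi_{s_u}(b_u))\le\exp\Bigl(t\sum_u\varphi_{s_u}(b_u)\Bigr).
\]
Under $\nu_s$ the summands are independent, with means $t\,\E_\mu\varphi_{s_u}^2\le t$. By Hoeffding's inequality, with probability at least $1-1/k$,
\[
\ln L_s\le t^2N+t\sqrt{2N\ln k}\le\frac\gamma4\ln k.
\]
We may thus apply Lemma~\ref{lem:sparse} with $B=k^{\gamma/4}$, $\zeta=1/k$, and $\ln|\Omega|\le n\ln|X|$. This determines the secrets $s^1,\dots,s^k$, and hence the queries.

Now consider any $(\eps,\delta)$-private protocol, with the mechanisms $M_1,\dots,M_P$ defined after Lemma~\ref{lem:sum}. Lemmas~\ref{lem:sum}, \ref{lem:sparse}, and~\ref{lem:hybrid}, in this order, give
\begin{align*}
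\frac1k\sum_jH(\Pi_0,\Pi_{s^j})&\le4\sum_{i=1}^P\frac1k\sum_jH(M_i\nu_0,M_i\nu_{s^j})\\
&\le4CP\left(n^2\eta+\frac1k+\frac{k^{\gamma/2}\,n\ln|X|\ln^2k}k\right)\\
&\le4C\bigl(c_0+k^{-\gamma}+k^{-\gamma/2}\ln^2k\bigr).
\end{align*}
With $c_0=1/(80C)$, this is below $1/10$ for large $k$. By Lemma~\ref{lem:utility}, the protocol fails to be $(t/64)$-useful for some $f_{s^j}$. The theorem follows from~\eqref{eq:t}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
The hypotheses force $|X|$ to be large when $k$ is large. Apply Lemma~\ref{lem:parity} with $\delta=0$,
\[
d=\left\lfloor\log_2\frac{|X|}{2n}\right\rfloor,\qquad\text{and}\qquad g_0=\left\lfloor\frac{\gamma\ln|X|}{2\eps}\right\rfloor\ge\frac{\gamma\ln|X|}{4\eps}.
\]
Then $n2^d+1\le|X|$ and $2^d-1\ge|X|/(8n)$. The leakage satisfies
\[
Pn^2\eta\le32Pn^3|X|^{\gamma/2-1}\le32|X|^{-\gamma/2}\le c_0.
\]
Theorem~\ref{thm:general} gives the result with $c=\gamma^{3/2}/2000$.
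\end{proof}

\section{The Hard Instances: Approximate Privacy}\label{sec:apx}

When $\delta>0$, a curator can publish any record that is repeated about $\ln(1/\delta)/\eps$ times. A block of identical copies can be no larger than this, and so cannot capture the dependence of $\alpha_{\rm apx}$ on $|X|$. In this section we construct a larger block, and obtain the following bound.

\begin{theorem}\label{thm:apx}
There is an absolute constant $c>0$ such that the following holds for all sufficiently large $k$. Suppose that $\eps\le1$, $n\ge\ln k$,
\[
k\ge(Pn\ln|X|)^2,\qquad\text{and}\qquad\frac1{|X|}\le\delta\le(Pn)^{-16}.
\]
Then there are $k$ predicate queries on $X$ for which no $(\eps,\delta)$-private protocol is $\alpha$-useful with
\[
\alpha=\frac{c\,\alpha_{\rm apx}}{(\ln(Pn)\ln\ln(Pn))^{1/4}}.
\]
\end{theorem}

For comparison, let each curator run private multiplicative weights with failure probability $1/(3P)$, and average the answers. Since $P\le k$, the error is $O(\alpha_{\rm apx})$, and this holds even for adaptively chosen online queries.

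Throughout the section we write $\Delta=\ln(1/\delta)$.

\begin{proposition}\label{prop:torus}
Suppose $\Delta\ge1$, and let $r,h,w$ be positive integers with $r\eps\le\Delta/4$. There is a block of size $rh$ over a set $Y$ with $\ln|Y|=O(h^2\Delta\,w\ln(2w))$ whose leakage is at most
$2^{1-w}+O\bigl(h\sqrt{r\Delta w}\;\delta^{3/8}\bigr)$.
\end{proposition}

\subsection{Redefining the Block}

Let $C_1$ be a sufficiently large absolute constant, and put
\[
\ell=\lceil C_1h^2\Delta\rceil,\qquad d=16\ell w,\qquad\sigma=\frac1{200\sqrt w}.
\]
Let $\bT^d=(\mathbb R/\mathbb Z)^d$, and let $Y$ be the grid of mesh $1/(200w)$ in $\bT^d$. Then $\ln|Y|=d\ln(200w)$, as required. All integrals are with respect to the uniform probability measure on $\bT^d$.

To sample from $\mu$, first draw a uniform \emph{center} $\theta\in\bT^d$ and independent standard Gaussian vectors $\xi_1,\dots,\xi_h\in\mathbb R^d$. Round each point $\theta+\sigma\xi_j$ to the grid, and repeat it $r$ times. (Repetition is the device used in~\cite{SU16} to obtain a dependence on $\delta$.)

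Divide the $d$ coordinates into $w$ groups of size $16\ell$. Let $A$ consist of the vectors $a\in\{0,1\}^d$ with exactly one nonzero coordinate in each group. The distribution $\mu_a$ is defined like $\mu$, except that the center has density $1+\cos(2\pi\ip a\theta)$. We set $f_a(y)=1$ if $\cos(2\pi\ip ay)>0$, and $f_a(y)=0$ otherwise.

Property (B1) is immediate. For (B2), consider a record $y$ and the center $\theta$ under $\mu$, and put $U=\cos(2\pi\ip a\theta)$ and $V=\cos(2\pi\ip ay)$. The noise and the rounding give
\[
\E|U-V|\le2\pi\left(\sigma\sqrt w+\frac w{200w}\right)=\frac\pi{50}.
\]
The difference in (B2) therefore equals
\[
\E[U\,1_{V>0}]\ge\E\,U_+-2\,\E|U-V|\ge\frac1\pi-\frac\pi{25}>\frac18.
\]

\subsection{Leakage of the New Block}

Fix an $(\eps,\delta)$-differentially private mechanism $M$ on $Y^{rh}$. Let $F_o(\theta)$ be the probability of output $o$ when the center is $\theta$, and let $p_o=\int F_o$. Each $F_o$ is smooth, because of the Gaussian noise. Define
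\[
\lambda=\sqrt{2\Delta},\qquad\Lambda=\frac{h\lambda}\sigma,\qquad\beta=\sqrt{2dr\,\delta^{3/4}},\qquad K=2^{\ell w}.
\]
The fingerprinting argument shows that $\ln F_o$ is $\Lambda$-Lipschitz, up to a small total error.

\begin{lemma}\label{lem:gradient}
For every $\theta$, we have $\sum_o\bigl(\|\nabla F_o(\theta)\|_2-\Lambda F_o(\theta)\bigr)_+\le\Lambda\beta$.
\end{lemma}

\begin{proof}
Fix $\theta$, let $O$ denote the output, and let $v_o$ be a unit vector with $\ip{v_o}{\nabla F_o(\theta)}=\|\nabla F_o(\theta)\|_2$. Differentiating the Gaussian density gives $\nabla F_o(\theta)=\sigma^{-1}\sum_j\E[\xi_j1_{O=o}]$. Hence
\[
\|\nabla F_o(\theta)\|_2-\Lambda F_o(\theta)=\frac1\sigma\sum_{j=1}^h\E\bigl[(\ip{v_O}{\xi_j}-\lambda)1_{O=o}\bigr],
\]
and the sum in the lemma is at most $\sigma^{-1}\sum_j\E(\ip{v_O}{\xi_j}-\lambda)_+$.

Let $O'$ be the output when $\xi_j$ is replaced by an independent copy. This changes at most $r$ records, and $\ip{v_{O'}}{\xi_j}$ is a standard Gaussian. Applying group privacy for each fixed value of the Gaussian vectors, we get
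\[
\Pr[\ip{v_O}{\xi_j}>\lambda]\le e^{r\eps}e^{-\lambda^2/2}+re^{r\eps}\delta\le2r\delta^{3/4}.
\]
Since $\E\|\xi_j\|_2^2=d$, the Cauchy--Schwarz inequality gives $\E(\ip{v_O}{\xi_j}-\lambda)_+\le\beta$. Finally, $h/\sigma\le\Lambda$.
\end{proof}

We use the following standard form of the isoperimetric inequality. There is an absolute constant $c_1>0$ such that every Lipschitz function $u\ge0$ on $\bT^d$ that is nonzero on a set of measure at most $p\le1/2$ satisfies
\begin{equation}\label{eq:iso}
\int\|\nabla u\|_2\ge c_1\sqrt{\ln(1/p)}\int u.
\end{equation}
For Gaussian measure, this is the Gaussian isoperimetric inequality~\cite{Led96} integrated over the level sets of $u$. It passes to the torus by applying the Gaussian distribution function in each coordinate, a $1$-Lipschitz map that sends Gaussian measure to uniform measure.

\begin{lemma}\label{lem:flat}
We have $\sum_o\int(F_o-K^2p_o)_+\le1/K+\beta$.
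\end{lemma}

\begin{proof}
We have $\ln K=\ell w\ln2$ and $\Lambda=200h\sqrt{2\Delta w}$, so we may choose $C_1$ to ensure that $c_1\sqrt{\ln K}\ge4\Lambda$. Fix $o$ with $p_o>0$, and put
\[
W(x)=\int(F_o-x)_+,\qquad\beta_o=\int\bigl(\|\nabla F_o\|_2/\Lambda-F_o\bigr)_+.
\]
For $x\ge Kp_o$, the set $\{F_o>x\}$ has measure at most $1/K$, and on this set $F_o\le2(F_o-x/2)$. Applying~\eqref{eq:iso} to $(F_o-x)_+$ gives
\[
4\Lambda W(x)\le\int_{F_o>x}\|\nabla F_o\|_2\le\Lambda\int_{F_o>x}F_o+\Lambda\beta_o\le2\Lambda W(x/2)+\Lambda\beta_o.
\]
Thus $W(x)\le W(x/2)/2+\beta_o/4$. Starting from $W(Kp_o)\le p_o$ and doubling $\log_2K$ times, we find that $W(K^2p_o)\le p_o/K+\beta_o$. Lemma~\ref{lem:gradient} shows that $\sum_o\beta_o\le\beta$.
\end{proof}

The last ingredient is the usual moment argument that a bounded density has small Fourier coefficients on average.

\begin{lemma}\label{lem:fourier}
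Suppose that $0\le G\le K^2p$ and $\int G\le p$, and let $\widehat G(a)=\int G(\theta)e^{2\pi i\ip a\theta}$. Then $\E_a|\widehat G(a)|\le2^{-w}p$, where $a$ is uniform in $A$.
\end{lemma}

\begin{proof}
For suitable complex numbers $c_a$ of modulus one, $\E_a|\widehat G(a)|=\int GZ$ with $Z(\theta)=\E_a[c_ae^{2\pi i\ip a\theta}]$. Expanding the power and integrating gives
\[
\int|Z|^{2\ell}\le\Pr[a_1+\dots+a_\ell=a_1'+\dots+a_\ell']\le\left(\frac{\ell!}{(16\ell)^\ell}\right)^w\le16^{-\ell w},
\]
where the $a_j$ and $a_j'$ are independent and uniform in $A$. The middle step holds because, within each group, the two sides must select the same multiset of coordinates. By H\"older's inequality,
\[
\int G|Z|\le p^{1-1/(2\ell)}\bigl(K^2p\cdot16^{-\ell w}\bigr)^{1/(2\ell)}=2^{-w}p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:torus}]
Only (B3) remains. Let $G_o=\min\{F_o,K^2p_o\}$. Since $H\le2\TV$,
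\[
H(M\mu,M\mu_a)\le\sum_o\left|\int F_o(\theta)\cos(2\pi\ip a\theta)\right|\le\sum_o|\widehat G_o(a)|+\sum_o\int(F_o-G_o).
\]
By Lemmas~\ref{lem:flat} and~\ref{lem:fourier}, the expectation over $a$ is at most $2^{-w}+1/K+\beta$. We have $1/K\le2^{-w}$ and $d=O(h^2\Delta w)$, which gives the stated leakage.
\end{proof}

\subsection{Setting the Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
Since $n\ge\ln k$, we may assume that $n$ is large. Put
\[
w=\lceil3\log_2(Pn)\rceil,\qquad r=\min\left\{n,\left\lfloor\frac\Delta{4\eps}\right\rfloor\right\},\qquad Q=c_2\sqrt{\frac{\ln|X|}{\Delta\,w\ln(2w)}},
\]
where $c_2>0$ is a small absolute constant. The hypotheses give $w\le\Delta$ and $n\le|X|^{1/16}$. We claim that there is a block of size $g_0=\Omega(\min\{n,Q\Delta/\eps\})$ with $n|Y|+1\le|X|$ and $Pn^2\eta\le c_0$.

If $Q\ge1$, apply Proposition~\ref{prop:torus} with $h=\min\{n,\lfloor Q\rfloor\}$. The size $rh$ is as claimed. For $c_2$ small enough we have $|Y|\le\sqrt{|X|}$, and so $n|Y|+1\le|X|$. Because $\Delta\delta^{1/8}=O(1)$ and $\delta^{1/4}\le(Pn)^{-4}$,
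\[
Pn^2\eta\le\frac2n+O\bigl(Pn^{7/2}\Delta\,\delta^{3/8}\bigr)=O(n^{-1/2})\le c_0.
\]

If $Q<1$, size $r$ is already enough. Apply Lemma~\ref{lem:parity} with this size and $d=\lfloor\log_2(|X|/(2n))\rfloor$. Since $e^{r\eps}\le\delta^{-1/4}$ and $1/|X|\le\delta$, the leakage is at most $34n\delta^{3/4}$, and again $Pn^2\eta\le c_0$.

Theorem~\ref{thm:general}, with $\gamma=1/2$, now rules out an error that is a small constant times
\[
\min\left\{1,\sqrt{\frac{Q\Delta\ln k}{\eps n}}\right\}=\Omega\left(\frac{\alpha_{\rm apx}}{(w\ln(2w))^{1/4}}\right).\qedhere
\]
\end{proof}

The two main theorems have a consequence for a single curator. Nikolov and Tang~\cite{NT24} showed that Gaussian noise is nearly optimal among unbiased mechanisms. For our queries, a large variance is unavoidable even if the bias is allowed to be nearly as large as the error in~\eqref{eq:rates}.

\begin{corollary}\label{cor:bias}
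Assume the hypotheses of Theorem~\ref{thm:pure} or Theorem~\ref{thm:apx}, and take the queries and the error $\alpha$ from that theorem. For every mechanism on $X^n$ with the corresponding privacy guarantee, there are a database and a query for which the answer has bias greater than $\alpha/2$ in absolute value, or variance greater than $P\alpha^2/12$.
\end{corollary}

\begin{proof}
Otherwise, let $P$ curators run the mechanism independently, and average their answers. By Chebyshev's inequality, this private protocol is $\alpha$-useful.
\end{proof}

\section{Databases Sampled from One Distribution}\label{sec:iid}

We now suppose that all $Pn$ records are independent samples from an unknown distribution $\mu$. A protocol \emph{estimates} a set of queries with error $\alpha$ if, for every $\mu$ and every query $f$ in the set, its answer is within $\alpha$ of $f(\mu)$ with probability at least $2/3$. Privacy is still required for all inputs. The following theorem is stated in terms of average correlation, a standard measure of hardness for statistical queries~\cite{FGRVX17}.

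\begin{theorem}\label{thm:iid}
Let $\mu$ have full support on $X$, and let $\mu_s=(1+\varphi_s)\mu$ be a finite family of distributions. Suppose that $\E_\mu\varphi_s^2\le\chi$ for every $s$, and that $\E_{s,s'}|\E_\mu\varphi_s\varphi_{s'}|\le\kappa\chi$ for independent uniform $s,s'$. Let $J$ be a positive integer and $q\in(0,1/2]$, with $n\chi\le q^2J/e$. Then for every $(\eps,\delta)$-private protocol with $\eps\le1$ there is an $s$ such that
\[
\TV(\Pi_0,\Pi_s)^2\le8P\bigl(4n\delta+q^J+\sqrt\kappa\,(5n)^J\bigr),
\]
where $\Pi_0$ and $\Pi_s$ are the distributions of the transcript on samples from $\mu$ and from $\mu_s$.
\end{theorem}

\subsection{Spreading the Posterior}

In this subsection, expectations of functions on $X^n$ are taken under $\mu^n$, and $T_i$ is the operator that averages over the $i$th record. We need to control all small sets of records at once. Applying group privacy to each set separately would multiply $\delta$ by $n^{\Omega(J)}$. We avoid this with a deletion argument, similar to the thickness lemma of Raz and McKenzie~\cite{RM99}.

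\begin{lemma}\label{lem:peel}
Let $M$ be an $(\eps,\delta)$-differentially private mechanism on $X^n$ with $\eps\le1$, and let $F_o(x)=\Pr[M(x)=o]$. There are functions $0\le G_o\le F_o$ such that $\sum_o\E(F_o-G_o)\le4n\delta$ and $G_o\le6en\,T_iG_o$ for every $o$ and $i$.
\end{lemma}

\begin{proof}
Privacy, averaged over a replacement of the $i$th record, gives $\sum_o(F_o-e^\eps T_iF_o)_+\le\delta$ pointwise. Fix $o$, and give each point $x$ the mass $\mu^n(x)F_o(x)$. A \emph{line} is a set of points obtained by fixing all records but one.

First delete every point at which $F_o>2e^\eps T_iF_o$ for some $i$. The mass $m_0$ so deleted is at most $2\sum_i\E(F_o-e^\eps T_iF_o)_+$. Then, as long as some line has a surviving mass that is positive but less than $1/(2n)$ times its deleted mass, delete the rest of that line. Let $m_1$ be the mass deleted in this second stage. Each line is used at most once, and each point lies on $n$ lines. Hence $m_1\le n(m_0+m_1)/(2n)$, that is, $m_1\le m_0$.

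Let $G_o$ equal $F_o$ at the surviving points and zero elsewhere. Summing $2m_0$ over $o$ gives the first claim. If $G_o(x)>0$, then every line through $x$ has kept at least a $1/(2n+1)$ fraction of its mass. Therefore
\[
G_o(x)\le2e^\eps T_iF_o(x)\le2e^\eps(2n+1)T_iG_o(x)\le6en\,T_iG_o(x).\qedhere
\]
\end{proof}

We next truncate the likelihood ratio by the number of records in each term, as is done in the study of low-degree tests~\cite{BBHLS21}.

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
By Lemma~\ref{lem:sum} and the inequalities $\TV^2\le H\le2\TV$, it is enough to show that every $(\eps,\delta)$-differentially private mechanism $M$ on $X^n$ satisfies
\begin{equation}\label{eq:one}
\E_s\TV(M\mu^n,M\mu_s^n)\le4n\delta+q^J+\sqrt\kappa\,(5n)^J.
\end{equation}
For $S\subseteq[n]$, let $\varphi_s^S(x)=\prod_{i\in S}\varphi_s(x_i)$. The likelihood ratio is $L_s=\sum_S\varphi_s^S$. Let $R_s$ be the sum of its terms with $|S|>J$. The terms are orthogonal, so
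\[
\E R_s^2\le\sum_{j>J}\binom nj\chi^j\le\sum_{j>J}\left(\frac{en\chi}j\right)^j\le\sum_{j>J}q^{2j}\le q^{2J}.
\]
Take the functions $G_o$ from Lemma~\ref{lem:peel}. Using $F_oL_s\ge G_oL_s$ and $\sum_oG_o\le1$, we obtain
\begin{equation}\label{eq:split}
\TV(M\mu^n,M\mu_s^n)=\sum_o\bigl(\E F_o-\E[F_oL_s]\bigr)_+\le4n\delta+q^J+\sum_o\sum_{1\le|S|\le J}\bigl|\E[G_o\varphi_s^S]\bigr|.
\end{equation}

Fix $o$ and a set $S$ of size $j$. Let $G^S$ be the average of $G_o$ over the records outside $S$. Iterating the bound of Lemma~\ref{lem:peel} over $i\in S$ and then averaging gives $G^S\le(6en)^j\E G_o$, and so $\|G^S\|_2\le(6en)^{j/2}\E G_o$. For suitable signs $c_s$, the Cauchy--Schwarz inequality gives
\begin{align*}
\E_s\bigl|\E[G_o\varphi_s^S]\bigr|=\E\bigl[G^S\,\E_s(c_s\varphi_s^S)\bigr]
&\le\|G^S\|_2\bigl(\E_{s,s'}|\E_\mu\varphi_s\varphi_{s'}|^j\bigr)^{1/2}\\
&\le\sqrt\kappa\,(6en\chi)^{j/2}\,\E G_o.
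\end{align*}
We have $6en\chi\le3J/2$ and $\sum_o\E G_o\le1$. The expectation of the last term of~\eqref{eq:split} is therefore at most
\[
\sqrt\kappa\sum_{j=1}^J\frac{n^j(3J/2)^{j/2}}{j!}\le\sqrt\kappa\,n^Je^{\sqrt{3J/2}}\le\sqrt\kappa\,(5n)^J.
\]
This proves~\eqref{eq:one}.
\end{proof}

\subsection{Parities and Conjunctions}

Let $\mu$ be uniform on $X=\{0,1\}^d$. For a nonempty set $s\subseteq[d]$ and a bias $t\le1$, put $\varphi_s(x)=t\prod_{j\in s}(2x_j-1)$. These functions are orthogonal, so a family of $m$ of them has $\chi=t^2$ and $\kappa=1/m$. If the values of a query under $\mu$ and $\mu_s$ differ by more than $2\alpha$, then a protocol that estimates it with error $\alpha$ has $\TV(\Pi_0,\Pi_s)^2\ge1/9$.

\begin{corollary}\label{cor:parity}
Let $n\ge d$ and $J=\lfloor(d-1)/(2\log_2(10n))\rfloor$. If $P\le2^J/1000$, $\eps\le1$, and $\delta\le1/(1000Pn)$, then no $(\eps,\delta)$-private protocol estimates the parities on $\{0,1\}^d$ with error $\frac1{14}\sqrt{J/n}$.
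\end{corollary}

\begin{proof}
Use all nonempty sets $s$, with $t=\sqrt{J/(11n)}$ and $q=1/2$. Then $\kappa\le2^{1-d}$, so $\sqrt\kappa\,(5n)^J\le2^{-J}$. The bound in Theorem~\ref{thm:iid} is at most $0.048<1/9$. The values of the parity on $s$ under $\mu$ and $\mu_s$ differ by $t/2>\frac17\sqrt{J/n}$.
\end{proof}

\begin{corollary}\label{cor:conj}
For all constants $b\ge1$ and $\gamma>0$ there is a constant $w$ such that the following holds for sufficiently large $d$. If $d\le n\le d^b$, $P\le d^b$, $\eps\le1$, and $\delta\le1/(1000Pn)$, then no $(\eps,\delta)$-private protocol estimates the conjunctions of $w$ attributes on $\{0,1\}^d$ with error $n^{-1/2-\gamma}$.
\end{corollary}

\begin{proof}
Put $J=\lceil4b/\gamma\rceil$, $w=\lceil2b(J+2)\rceil$, $q=n^{-\gamma/2}$, and $t=q/\sqrt{en}$. Use the sets $s$ of size $w$. Both $q^J$ and $\sqrt\kappa\,(5n)^J$ are $O(d^{-2b})$, so the bound in Theorem~\ref{thm:iid} is at most $0.032+o(1)$. The values of the conjunction on $s$ under $\mu$ and $\mu_s$ differ by $2^{-w}t$, which exceeds $2n^{-1/2-\gamma}$ for large $d$.
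\end{proof}

A common distribution does make pooling useful in one respect: it lets the curators share the cost of the factor $\ln|X|$. We record this simple variant of the algorithm of Hardt, Ligett, and McSherry~\cite{HLM12}. It shows that Corollary~\ref{cor:parity} is tight up to a factor $O(\sqrt{\log n})$ when $P\ge n\ge d/\eps^2$.

\begin{proposition}
For every set of $k\ge2$ predicate queries, there is an $(\eps,0)$-private protocol that estimates them with error
$O\bigl(\sqrt{\ln k/n}+\ln k/(\eps n)+\sqrt{\ln|X|/P}\bigr)$.
\end{proposition}

\begin{proof}
Close the set of queries under complementation, and let $\pi_1$ be uniform on $X$. Curator $i$ announces a query $f_i$, chosen by the exponential mechanism~\cite{MT07} with score $f(D_i)-f(\pi_i)$. Then $\pi_{i+1}(x)$ is set proportional to $\pi_i(x)\exp(\sqrt{\ln|X|/P}\,f_i(x))$. Each database is used once, so the protocol is $(\eps,0)$-private.

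By Hoeffding's inequality and the guarantee of the exponential mechanism, $f_i(\mu)-f_i(\pi_i)$ is in expectation within $O(\sqrt{\ln k/n}+\ln k/(\eps n))$ of $\max_f(f(\mu)-f(\pi_i))$. The regret bound for multiplicative weights gives $\frac1P\sum_i(f_i(\mu)-f_i(\pi_i))\le O(\sqrt{\ln|X|/P})$. By convexity, answering according to $\frac1P\sum_i\pi_i$ has the stated maximum error in expectation. Markov's inequality completes the proof.
\end{proof}

\section{Conclusion}

Roth and Roughgarden showed that one curator loses little by having to answer its queries online. Our results show that dividing the data among curators who do not trust one another is far more costly. When the domain and the number of queries are large, pure privacy leaves the worst-case error at the level of a single database until the number of curators is nearly $\min\{k,|X|\}$, up to polynomial factors in $n$ and $\ln|X|$. In the range of Theorem~\ref{thm:apx}, approximate privacy allows at most a logarithmic improvement.

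Several questions remain. We do not know whether that logarithmic improvement can be achieved, or whether Theorem~\ref{thm:apx} extends to $\delta$ close to $1/(Pn)$, as Theorem~\ref{thm:iid} does. The queries in our two main theorems are chosen at random, and explicit examples with the same error would be of interest. Finally, general secure computation removes the barrier entirely, and it would be useful to identify the weakest form of trust that lets many curators find their hard queries together.

\begin{thebibliography}{MMPRTV10}\small

\bibitem[AFN+26]{AFNNTZ26} H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, and S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.

\bibitem[BBH+21]{BBHLS21} M. Brennan, G. Bresler, S. Hopkins, J. Li, and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. In \emph{COLT}, 2021.

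\bibitem[BGM+16]{BGMNW16} M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In \emph{STOC}, 2016.

\bibitem[BLR08]{BLR08} A. Blum, K. Ligett, and A. Roth. A learning theory approach to non-interactive database privacy. In \emph{STOC}, 2008.

\bibitem[BNO08]{BNO08} A. Beimel, K. Nissim, and E. Omri. Distributed private data analysis: Simultaneously solving how and what. In \emph{CRYPTO}, 2008.

\bibitem[BUV14]{BUV14} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.

\bibitem[CSS12]{CSS12} T.-H. H. Chan, E. Shi, and D. Song. Optimal lower bound for differentially private multi-party aggregation. In \emph{ESA}, 2012.

\bibitem[CU21]{CU21} A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. In \emph{STOC}, 2021.

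\bibitem[DKM+06]{DKMMN06} C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. In \emph{EUROCRYPT}, 2006.

\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[DR19]{DR19} J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. In \emph{COLT}, 2019.

\bibitem[DSS+15]{DSSUV15} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In \emph{FOCS}, 2015.

\bibitem[FGR+17]{FGRVX17} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM}, 64(2), 2017.

\bibitem[Fit26]{Fit26} J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

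\bibitem[GRU12]{GRU12} A. Gupta, A. Roth, and J. Ullman. Iterative constructions and private data release. In \emph{TCC}, 2012.

\bibitem[Har11]{Har11} M. Hardt. \emph{A Study of Privacy and Fairness in Sensitive Data Analysis}. PhD thesis, Princeton University, 2011.

\bibitem[HLM12]{HLM12} M. Hardt, K. Ligett, and F. McSherry. A simple and practical algorithm for differentially private data release. In \emph{NIPS}, 2012.

\bibitem[HR10]{HR10} M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.

\bibitem[Jay09]{Jay09} T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In \emph{APPROX-RANDOM}, 2009.

\bibitem[KLN+08]{KLNRS08} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? In \emph{FOCS}, 2008.

\bibitem[Led96]{Led96} M. Ledoux. Isoperimetry and Gaussian analysis. In \emph{Lectures on Probability Theory and Statistics}, Lecture Notes in Mathematics 1648. Springer, 1996.

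\bibitem[LR23]{LR23} A. Lowy and M. Razaviyayn. Private federated learning without a trusted server: Optimal algorithms for convex losses. In \emph{ICLR}, 2023.

\bibitem[LT25]{LT25} X. Lyu and K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. In \emph{STOC}, 2025.

\bibitem[MMP+10]{MMPRTV10} A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In \emph{FOCS}, 2010.

\bibitem[MT07]{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[RM99]{RM99} R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. \emph{Combinatorica}, 19(3), 1999.

\bibitem[RR10]{RR10} A. Roth and T. Roughgarden. Interactive privacy via the median mechanism. In \emph{STOC}, 2010.

\bibitem[SFBL98]{SFBL98} R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. \emph{Annals of Statistics}, 26(5), 1998.

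\bibitem[SST10]{SST10} N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In \emph{NIPS}, 2010.

\bibitem[SU16]{SU16} T. Steinke and J. Ullman. Between pure and approximate differential privacy. \emph{Journal of Privacy and Confidentiality}, 7(2), 2016.

\bibitem[Ull18]{Ull18} J. Ullman. Tight lower bounds for locally differentially private selection. arXiv:1802.02638, 2018.

\bibitem[Vad17]{Vad17} S. Vadhan. The complexity of differential privacy. In \emph{Tutorials on the Foundations of Cryptography}. Springer, 2017.

\end{thebibliography}

\end{document}
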